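# A shuffle at scanning cost that no small learner can tell from a full shuffle

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of without-replacement Stochastic Gradient Descent (SGD) assumes a uniformly random order of the data, which is expensive to produce in external memory. Afshani et al. (2026) showed that two convergence analyses need only 2-wise independence, and that this can be had in $O(N/B)$ I/Os for block size $B$. We give a guarantee that depends neither on the analysis nor on the learning algorithm. For every fixed $0<\varepsilon\le 1/2$, under the tall-cache assumption, a cache-oblivious algorithm shuffles $N$ elements in $O(N/(\varepsilon B))$ expected I/Os with the following property. For *every* algorithm that reads the result with $N^{1-\varepsilon}$ bits of memory, the final state is within total variation distance $2^{-N^{1-\varepsilon}}$ of the final state under a uniform shuffle. No cryptographic assumption is used. Guarantees for random reshuffling therefore transfer to all such learners, with or without convexity. We also prove that the factor $1/\varepsilon$ is optimal in the worst case over block sizes.

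## 1. Introduction

Consider minimizing $F(x)=\frac1N\sum_{i=1}^N f_i(x)$ over $x\in\mathbb R^d$. The method RANDOMSHUFFLE works in $\ell$ epochs, for a total of $T=\ell N$ steps. In epoch $e$ it draws a uniform permutation $\sigma_e$ of $[N]$ and computes
$$x_t^e=x_{t-1}^e-\gamma\nabla f_{\sigma_e(t)}(x_{t-1}^e),\qquad t=1,\dots,N.$$
Many works explain its advantage over sampling with replacement (Gürbüzbalaban et al., 2021; HaoChen & Sra, 2019; Nagaraj et al., 2019; Mishchenko et al., 2020; Liu, 2026).

On large data sets, the permutation has a cost of its own. In the *I/O model* (Aggarwal & Vitter, 1988), one pays for each block of $B$ words moved between a disk and a fast memory of $M$ words. A scan costs $O(N/B)$ I/Os, whereas uniformly permuting $N$ indivisible elements costs $\Theta(\min\{N,(N/B)\log_{M/B}(N/B)\})$.

Afshani et al. (2026) asked whether the benefits of a full shuffle are available at the cost of a scan. With $O(N/B)$ I/Os they generate 2-wise independent permutations, and almost $k$-wise independent ones with error $O(k^2B^2/N)$. They then verify that the proofs of Gürbüzbalaban et al. and of HaoChen and Sra use only 2-wise independence. Such a verification must be repeated for each analysis, and they report that it does not appear to work for that of Nagaraj et al.

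There is a general obstacle here. A learner reads all $N$ elements, so it can react to features of the order that few elements do not reveal. For example, condition a uniform order on the event that an even number of elements from the first half of the input land in even positions. The positions of any $N/10$ elements have exponentially small influence on this parity, yet two bits of memory compute it. We therefore study a stronger question:

> *Can $O(N/B)$ I/Os produce an order on which every learner of bounded memory behaves as it would after a full shuffle?*

**Our contribution.** The answer is yes, even for learners far larger than the fast memory. Let $\sqrt N\le S\le N/\log^8N$.

- **An indistinguishable shuffle.** The cache-oblivious algorithm SCANSHUFFLE costs $O(\log N/\log(N/S))$ scans in expectation. No algorithm that reads its output with $S$ bits of memory distinguishes it from a uniform order with advantage above $2^{-S}$ (Theorem 4.1). For $S=N^{1-\varepsilon}$ the cost is $O(1/\varepsilon)$ scans.

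- **A matching lower bound.** For every such $S$ there is a tall cache on which $\Omega(\log N/\log(N/S))$ scans are necessary. This holds even if the algorithm knows $M$ and $B$ and only has to keep the advantage below $1/2$ (Corollary 5.1).

- **Transfer of convergence guarantees.** A training procedure with $S$ bits of state has essentially the same output distribution under SCANSHUFFLE as under uniform reshuffling (Theorem 6.1). Theorem 6.2 gives a version for SGD over the reals, which recovers the rate of Nagaraj et al. in dimension up to $N^{1-\varepsilon}$.

Remembering the positions of $k$ elements is one possible use of memory. We thus also obtain cache-oblivious almost $N^{1-\varepsilon}$-wise independent permutations in $O(N/B)$ I/Os for fixed $\varepsilon$. A cache-oblivious construction was left open by Afshani et al.

The algorithm uses a small table, called its *wiring*, that depends only on $N$ and $S$. A random table works with high probability. It is drawn once and may be public.

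Section 2 gives definitions and related work. Section 3 builds one round of the shuffle, and Section 4 analyzes the whole algorithm. Section 5 contains the lower bound and Section 6 the consequences for SGD. Section 7 lists open problems. The appendices contain all proofs omitted from these sections.

## 2. Preliminaries

Logarithms are binary, and $N$ exceeds a sufficiently large absolute constant. A word has $\Theta(\log N)$ bits, an element occupies $O(1)$ words, and algorithms can draw uniform random integers. We write $\mathrm{scan}(N)=1+N/B$.

Upper bounds are in the ideal-cache model of Frigo et al. (2012), under the tall-cache assumption $M\ge C_0B^2$ for a suitable absolute constant $C_0$. An algorithm is *cache-oblivious* if it does not use $M$ or $B$. We need two standard cache-oblivious routines. A matrix with $m$ entries can be transposed in $O(\mathrm{scan}(m))$ I/Os (Frigo et al., 2012), and binary mergesort sorts $m$ elements in $O(1+(m/B)\log m)$ I/Os.

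### 2.1. Indistinguishability

Let $\mathcal C$ be the set of $N$ elements.

**Definition 2.1** (Observer). *An observer with $s$ bits and $p$ passes has at most $2^s$ states, one of which is initial. Each pass reads the array from left to right or from right to left, in a direction fixed in advance. For each pass and each $a\in\mathcal C$, a stochastic matrix specifies how the state changes when $a$ is read. The size of the observer is $ps$.*

The matrices are arbitrary. They may depend on the data, on the input order and on the description of the shuffling algorithm, and they need not be efficiently computable. Counters and buffers are part of the state.

**Definition 2.2** (Indistinguishability). *A random order of $\mathcal C$ is $S$-indistinguishable with error $\delta$ if, for every observer of size at most $S$, the final states under this order and under a uniform order have total variation distance at most $\delta$.*

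### 2.2. Related Work

**Permutations.** Table 1 compares our result with the closest I/O-efficient shuffles. Pseudorandomness against bounded memory was developed by Nisan (1992), among others. Kaplan et al. (2009) use generators of that kind to shorten the description of almost $k$-wise independent permutations. Menuhin and Naor (2025) limit the memory of the party that generates a permutation and ask how predictable it must be. Chiplunkar et al. (2022) adapt particular random-order streaming algorithms to streams that arrive in hidden batches. These works do not concern the I/O cost of rearranging the data.

| Algorithm | I/Os | Guarantee | Cache-oblivious |
|---|---|---|---|
| Sorting by random keys | $O(\frac NB\log_{M/B}\frac NB)$ | uniform | yes |
| GEN-2-WISE-IND-PERM | $O(N/B)$ | 2-wise independent | no |
| IO SHUFFLE | $O(N/B)$ | $k$-wise, error $O(k^2B^2/N)$ | no |
| SCANSHUFFLE | $O(N/(\varepsilon B))$ expected | $N^{1-\varepsilon}$-indistinguishable, error $2^{-N^{1-\varepsilon}}$ | yes |

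*Table 1.* Shuffles with a tall cache. The two middle rows are due to Afshani et al. (2026).

**Gradient Descent.** CORGIPILE (Xu et al., 2024) combines a random order of blocks with shuffling in fast memory, and it has its own convergence analysis. Afshani et al. instead adapt existing analyses of RANDOMSHUFFLE. We use such analyses as black boxes. The price is a bound on the learner's memory, which the 2-wise approach does not need.

**Techniques.** Our algorithm imitates the inverse riffle shuffle (Bayer & Diaconis, 1992), and it uses several known ideas. Obtaining high independence from unique neighbors is due to Siegel (2004). Combining a spectral expander with a small gadget follows Sipser and Spielman (1996) and Alon and Capalbo (2002), and our expander is a random Cayley graph (Alon & Roichman, 1994). Lemma 4.1 is the argument of Forbes and Kelley (2018), within the "bounded independence plus noise" framework of Haramaty et al. (2018). What we add is a way to perform a highly independent, many-way riffle at scanning cost on every tall cache, and a reduction from observers of the resulting order to Lemma 4.1.

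## 3. I/O-efficient riffles

An inverse $b$-way riffle gives each element a random digit in $\mathbb Z_b=\{0,\dots,b-1\}$ and sorts the array stably by digit. For $b=N^{\Omega(1)}$, a constant number of riffles nearly mixes the array. With independent digits, each of them is therefore about as costly as a full shuffle. We use digits that are highly independent but easy to sort.

Fix $\sqrt N\le S\le N/\log^8N$, and let $b$ be the largest power of two with $b^8\le N/S$. Then $\frac12\log N<b\le N^{1/16}$. Put
$$\Delta=b^6,\qquad n=\lceil N/b^7\rceil,\qquad N'=\Delta nb\le 2N.$$
Pad the input with dummies to length $N'$, and cut it into *cells* of $b$ consecutive elements. Regard the cells as a grid $[\Delta]\times\mathbb Z_n$, stored row by row.

A *wiring* consists of shifts $z_1,\dots,z_\Delta\in\mathbb Z_n$ and eight partitions $\mathcal P_1,\dots,\mathcal P_8$ of the rows into groups of size $b$. It defines 16 *layers*, indexed by $i\in[8]$ and $\theta\in\{0,1\}$. The *gates* of layer $(i,\theta)$ are the sets of cells
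$$\{(u,\,v+\theta z_u):u\in\Gamma\},\qquad \Gamma\in\mathcal P_i,\ v\in\mathbb Z_n.$$
The gates of each layer partition the grid. Call the wiring *good* if, for every nonempty set $X$ of fewer than $N'/(32b^5)$ cells, some gate contains exactly one cell of $X$.

**Lemma 3.1.** *If the shifts and partitions are independent and uniform, the wiring is good with probability at least $1-2/b^2$.*

*Proof.* See Appendix A. $\square$

From now on we fix a good wiring. It occupies $O(b^6)=O(N^{3/8})$ words.

---

**Algorithm 1** RIFFLE($A$)

1. Tag each element with its index in $A$.
2. For each layer in turn, and each gate of that layer, draw a fresh uniform permutation of $[b]$. Apply this same permutation inside each of the gate's $b$ cells.
3. For each cell, draw a sorted sample of $b$ independent uniform digits. Give the $j$-th digit to the element that is now $j$-th in the cell.
4. Sort $A$ by (digit, tag).
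5. Independently with probability $1/b$, give each element a fresh uniform digit. Restore the order by (digit, tag).

---

The net effect is a stable sort by the final digits. Line 2 is cheap because, after a transposition, the shared permutation moves $b$ consecutive elements at a time. Line 4 is cheap because each cell is already sorted by digit.

**Lemma 3.2.** *After Line 3, any fewer than $N'/(32b^5)$ fixed elements have independent uniform digits.*

*Proof.* No element leaves its cell in Line 2. Let $\sigma_x$ be the total permutation applied to cell $x$, a product of 16 gate permutations. We show by induction that $(\sigma_x)_{x\in X}$ are independent and uniform whenever $|X|<N'/(32b^5)$.

For nonempty $X$, choose a gate that meets $X$ in a single cell $x$, and let $\tau$ be its permutation. Condition on the permutations of all other gates in all layers. This determines $\sigma_y$ for every $y\in X\setminus\{x\}$, while $\sigma_x=\alpha\tau\alpha'$ for fixed $\alpha,\alpha'$. Thus $\sigma_x$ is uniform and independent of the others, and the induction hypothesis applies to $X\setminus\{x\}$.

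Now let $X$ consist of the cells containing the given elements. A sorted sample of independent uniform digits, rearranged by an independent uniform permutation, is a sequence of independent uniform digits. This holds independently in all cells of $X$. $\square$

**Lemma 3.3.** *Algorithm 1 has a cache-oblivious implementation with $O(\mathrm{scan}(N))$ expected I/Os.*

*Proof.* See Appendix A. $\square$

## 4. I/O-efficient indistinguishable permutations

The full algorithm is a radix sort on digits produced by RIFFLE.

---

**Algorithm 2** SCANSHUFFLE($\mathcal C$)

1. Pad the input to an array $A$ of length $N'$, and set $r=\lceil2\log_bN'\rceil$.
2. For $j=1,\dots,r$, run RIFFLE($A$) and store with each element $a$ its final digit $c_j(a)$.
3. The array is now sorted by the key $(c_r(a),\dots,c_1(a))$. Apply the Fisher–Yates shuffle to each maximal run of equal keys.
4. Delete the dummies and return $A$.

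---

The analysis has two ingredients. The first says that noisy digits of bounded independence look uniform to any function that passes little information across each cut of its input.

Say that $\Phi:\mathbb Z_b^m\to\mathbb R$ has *width* $w$ if, for every $i\in[m]$, it can be written as
$$\Phi(c)=\sum_{j=1}^{w}P_j(c_1,\dots,c_i)\,Q_j(c_{i+1},\dots,c_m),\qquad |P_j|,|Q_j|\le1.\tag{1}$$
The functions $P_j,Q_j$ may depend on $i$. The next lemma adapts Proposition 6.1 and Lemma 6.3 of Forbes and Kelley (2018).

**Lemma 4.1.** *Let $\Phi$ have width $w$, let $k\ge1$, and let $Z\in\mathbb Z_b^m$ have $2k$-wise independent uniform coordinates. Obtain $\widetilde Z$ by redrawing each coordinate uniformly, independently with probability $\eta$. If $U$ is uniform on $\mathbb Z_b^m$, then*
$$|\mathbb E\Phi(\widetilde Z)-\mathbb E\Phi(U)|\le mw(1-\eta)^k.$$

*Proof.* Expand $\Phi$ in the characters $\chi_\alpha$ of $\mathbb Z_b^m$. The *weight* of $\chi_\alpha$ is the number of nonzero coordinates of $\alpha$. Let $\mathcal N$ be the operator that averages over the redrawing. It multiplies a character of weight $t$ by $(1-\eta)^t$, and $\mathbb E\Phi(\widetilde Z)=\mathbb E(\mathcal N\Phi)(Z)$.

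Write $\Phi=\Phi_{\rm low}+\sum_{i=1}^m\Phi_i$. Here $\Phi_{\rm low}$ collects the characters of weight below $k$, and $\Phi_i$ collects those whose $k$-th nonzero coordinate is $i$. Bounded independence gives $\mathbb E(\mathcal N\Phi_{\rm low})(Z)=\mathbb E\Phi(U)$.

Fix $i$ and use (1). Then $\Phi_i=\sum_jH_jQ_j$, where $H_j$ is the orthogonal projection of $P_j$ onto the characters of $\mathbb Z_b^i$ of weight exactly $k$ with $\alpha_i\ne0$. Since $H_j$ and $Q_j$ depend on disjoint coordinates,
$$\mathcal N(H_jQ_j)=(1-\eta)^kH_j\cdot\mathcal NQ_j,\qquad|\mathcal NQ_j|\le1.$$
The function $|H_j|^2$ involves only characters of weight at most $2k$. Hence
$$(\mathbb E|H_j(Z)|)^2\le\mathbb E|H_j(Z)|^2=\mathbb E|H_j(U)|^2\le\mathbb E|P_j(U)|^2\le1.$$
It follows that $|\mathbb E(\mathcal N\Phi_i)(Z)|\le w(1-\eta)^k$. Summing over $i$ proves the lemma. $\square$

Lemma 4.1 concerns a fixed ordering of the variables, whereas the order in which an observer meets the elements depends on their digits. The second ingredient removes this difficulty, provided that only one digit of each key varies.

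**Lemma 4.2.** *Give each element $a$ fixed labels $\mathrm{hi}(a)$ and $\mathrm{lo}(a)$ from totally ordered sets, with $\mathrm{lo}$ injective. For an assignment $c$ of digits, let $\pi_c$ be the lexicographic order by $(\mathrm{hi}(a),c(a),\mathrm{lo}(a))$. Fix an observer of size at most $S$, and let $\Phi(c)$ be the probability that on $\pi_c$ it ends in a given set of states. If the variables $c(a)$ are listed in the order of $(\mathrm{hi}(a),\mathrm{lo}(a))$, then $\Phi$ has width at most $2^{2bS}$.*

*Proof.* Call the first $i$ elements of the list *left* and the others *right*. Let $h$ be the $\mathrm{hi}$ label of the $i$-th element. All elements with $\mathrm{hi}<h$ are left, and all those with $\mathrm{hi}>h$ are right. Among elements with $\mathrm{hi}=h$, the left ones have smaller $\mathrm{lo}$ labels than the right ones. For every $c$, the sequence $\pi_c$ is therefore a concatenation
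$$\mathsf L_0\,\mathsf R_0\,\mathsf L_1\,\mathsf R_1\cdots\mathsf L_{b-1}\,\mathsf R_{b-1}.$$
Here $\mathsf L_t$ and $\mathsf R_t$ list the left and the right elements with $\mathrm{hi}=h$ and digit $t$. In addition, the elements with $\mathrm{hi}<h$ are placed at the start of $\mathsf L_0$, and those with $\mathrm{hi}>h$ at the end of $\mathsf R_{b-1}$. Some strings may be empty. Each $\mathsf L_t$ is determined by the digits of the left elements, and each $\mathsf R_t$ by those of the right elements.

An observer with $s$ bits and $p$ passes reads $2bp$ such strings or their reversals. Expand $\Phi(c)$ as a sum over the states reached after each string, with the last state in the given set. There are at most $2^{2bps}$ terms. Each is a product of transition probabilities, one per string. Grouping the left factors and the right factors gives (1). $\square$

**Theorem 4.1.** *Let $\sqrt N\le S\le N/\log^8N$. With any good wiring, Algorithm 2 is cache-oblivious, performs*
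$$O\!\left(\mathrm{scan}(N)\cdot\frac{\log N}{\log(N/S)}\right)$$
*I/Os in expectation, and outputs an order that is $S$-indistinguishable with error $2^{-S}$.*

*Proof.* We first bound the cost. A key has $r\log b=O(\log N)$ bits, so it fits in $O(1)$ words. By Lemma 3.3, Line 2 costs $O(r\cdot\mathrm{scan}(N))$, and $r=O(\log N/\log(N/S))$.

Given the earlier rounds, the digits of a round are pairwise independent and uniform. Two fixed elements thus have equal keys with probability $b^{-r}\le(N')^{-2}$. The expected number of elements in runs of length at least two is at most one, so Lines 3 and 4 cost $O(\mathrm{scan}(N))$.

For indistinguishability, fix an observer of size at most $S$ and a set of its states. Extend the observer to the padded array by letting it ignore dummies. A uniform order of the padded array induces a uniform order of $\mathcal C$, so we may work with the padded array.

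For $0\le j\le r$, define a random order $\Pi_j$ as follows. Generate $c_1,\dots,c_j$ by the first $j$ rounds of the algorithm. Draw the digits $c_{j+1}(a),\dots,c_r(a)$ of all elements independently and uniformly. Draw an independent uniform ranking $\rho$ of the elements, and sort by
$$(c_r(a),\dots,c_1(a),\rho(a)).$$
Then $\Pi_r$ is distributed as the algorithm's order, and $\Pi_0$ is uniform by symmetry.

To compare $\Pi_{j-1}$ with $\Pi_j$, condition on the first $j-1$ rounds, on $c_{j+1},\dots,c_r$ and on $\rho$. These have the same joint law in both experiments. Apply Lemma 4.2 with
$$\mathrm{hi}=(c_r,\dots,c_{j+1}),\qquad\mathrm{lo}=(c_{j-1},\dots,c_1,\rho).$$
The probability of ending in the chosen set becomes a function $\Phi(c_j)$ of width at most $2^{2bS}$.

In $\Pi_{j-1}$, the vector $c_j$ is uniform. In $\Pi_j$, Lemma 3.2 shows that it has the form $\widetilde Z$ of Lemma 4.1, with $\eta=1/b$ and $k=\lfloor N/(65b^5)\rfloor$. This is true for any listing of the elements. Since $N\ge b^8S$, we have $\eta k\ge N/(66b^6)\ge b^2S/66$. Summing over the $r$ comparisons bounds the advantage by
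$$rN'\,2^{2bS}e^{-b^2S/66}\le2^{-S},$$
where we used $rN'\le2^S$ and $b\ge134$, both valid for large $N$. $\square$

Following Afshani et al., call an order *almost $k$-wise independent with total error $\delta$* if the positions of any $k$ fixed elements are within $\ell_1$ distance $\delta$ of their law under a uniform order.

**Corollary 4.1.** *The output of Algorithm 2 is almost $k$-wise independent with total error $2^{1-S}$, for $k=\lfloor S/(2\log N)\rfloor$.*

*Proof.* An observer can keep a counter and record the positions of $k$ given elements using $(N+1)^{k+1}\le2^S$ states. $\square$

## 5. The Necessity of $\log N/\log(N/S)$ Scans

Our lower bound is in the *indivisibility model*, also used by Aggarwal and Vitter and by Afshani et al. Elements can be moved, copied or erased, but not encoded. A block holds at most $B$ elements and the fast memory at most $M$. The input and output occupy designated arrays on disk. The algorithm may know $M$ and $B$ and may use arbitrary tables free of charge.

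**Theorem 5.1.** *Let $\sqrt N\le S\le N$ and $2\le B\le M$. Suppose that the expected number of I/Os of a shuffling algorithm is at most*
$$\frac1{200}\min\left\{\frac S{\log N},\ \frac NB\log_MN\right\}.$$
*Then a one-pass observer with $S$ bits distinguishes its output from a uniform order with advantage at least $1/2$.*

*Proof.* See Appendix B. $\square$

**Corollary 5.1.** *For every $\sqrt N\le S\le N/\log^8N$ there is a tall cache on which $S$-indistinguishability with error below $1/2$ requires $\Omega(\mathrm{scan}(N)\cdot\log N/\log(N/S))$ expected I/Os.*

*Proof.* Take $B=\lceil(N/S)^2\rceil\le N$ and $M=C_0B^2$. Then $\log M=\Theta(\log(N/S))$. Also $(N/B)\log_MN\le(S^2/N)\log N\le S/\log N$, so the minimum in Theorem 5.1 is its second term. $\square$

Theorem 4.1 is thus optimal, up to an absolute constant, among bounds on the number of scans that hold for all tall caches.

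## 6. SGD convergence with indistinguishable permutations

A *learner with $S$ bits* acts in each epoch as a one-pass observer with $S$ bits. Its state carries over between epochs, and its transitions may depend on the epoch. This covers SGD, momentum and adaptive methods in finite precision, with arbitrary losses. The state includes the model, the optimizer's variables and any minibatch buffer.

**Theorem 6.1.** *Run a learner with $S$ bits for $\ell$ epochs, applying Algorithm 2 to the array before each epoch with fresh randomness and the same good wiring. Its final state is within total variation distance $\ell\,2^{-S}$ of its final state under independent uniform shuffles.*

*Proof.* Let experiment $e$ use Algorithm 2 in the first $e$ epochs and uniform shuffles afterwards. To compare experiments $e-1$ and $e$, condition on the first $e-1$ epochs. This fixes the state and the order of the array. By Theorem 4.1, the states after epoch $e$ are $2^{-S}$-close. The later orders are uniform and independent of the past, so the remaining epochs apply the same Markov kernel in both experiments. This cannot increase the distance. Now sum over $e$. $\square$

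A learner with $s$ bits that shuffles only once and reuses the order is covered directly by Theorem 4.1 when $\ell s\le S$. So are streaming algorithms designed for random-order input.

In particular, **$O(\mathrm{scan}(N))$ I/Os per epoch, with an absolute constant, suffice for every learner that fits in fast memory.** If $M\le\sqrt N$, use Algorithm 2 with $S=N^{2/3}$. Otherwise a uniform shuffle already costs $O(\mathrm{scan}(N))$.

Convergence theorems are usually stated over the reals, so we also treat that setting. Let $\mathcal W\subset\mathbb R^d$ be compact and convex, with diameter at most $D$. Fix $x_0\in\mathcal W$ and step sizes $\gamma_t$, and consider
$$x_t=\mathrm{Proj}_{\mathcal W}\big(x_{t-1}-\gamma_t\nabla f_{i_t}(x_{t-1})\big),\qquad t=1,\dots,T=\ell N.$$
Suppose that step $t$ is an $e^{\lambda_t}$-Lipschitz map on $\mathcal W$ for every value of $i_t$, where $\lambda_t\ge0$. Put $\Lambda=\sum_t\lambda_t$. For $L$-smooth components one can take $\lambda_t=\gamma_tL$. For convex $L$-smooth components and $\gamma_t\le2/L$, the steps are nonexpansive and one can take $\Lambda=0$.

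**Theorem 6.2.** *Let $\bar x$ be a fixed convex combination of $x_0,\dots,x_T$ when each epoch is shuffled by Algorithm 2. Let $\bar x^{\rm RS}$ be the same combination under RANDOMSHUFFLE. For every 1-Lipschitz $\varphi:\mathcal W\to\mathbb R$,*
$$|\mathbb E\varphi(\bar x)-\mathbb E\varphi(\bar x^{\rm RS})|\le7DTe^{\Lambda}\,2^{-S/(4d)}.$$

*Proof.* See Appendix C. $\square$

**The rate of Nagaraj et al.** Let the $f_i$ be convex, twice differentiable, $L$-smooth and $G$-Lipschitz on $\mathcal W$. Let $F$ be $\mu$-strongly convex, and put $\kappa=L/\mu$. Fix $a>0$, and take $\ell>32a\kappa^2\ln T$ and $\gamma=4a\ln T/(\mu T)$. Theorem 1 of Nagaraj et al. (2019) bounds the expected suboptimality of the average of the starting points of epochs $\lceil\ell/2\rceil,\dots,\ell$ by
$$O\!\left(\frac{\mu D^2}{T^a}+\frac{\kappa^2G^2\log^2T}{\mu N\ell^2}\right).$$
For $d\le N^{1-\varepsilon}$, apply Theorem 6.2 with $S=N^{1-\varepsilon/2}$ and $\varphi=F/G$. The same bound then holds at $O(1/\varepsilon)$ scans per epoch, plus a term $7GDT\,2^{-N^{\varepsilon/2}/4}$. This term is negligible when $T$ is polynomial in $N$.

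**The dimension must be restricted.** Take a shuffle as in Theorem 5.1. Appendix B gives a set $X$ of $k=\lfloor S/(2\log N)\rfloor$ elements whose positions are at total variation distance at least $1/2$ from uniform. In $\mathbb R^k$, let $f_i(x)=\frac12\|x-v_i\|^2$, where the $v_i$ with $i\in X$ are the standard basis vectors and all others are zero.

With $x_0=0$ and $\gamma=1/N$, the coordinate of $i\in X$ after one epoch is $\gamma(1-\gamma)^{N-\pi(i)}$, where $\pi(i)$ is the position of $i$. Different tuples of positions give iterates at distance at least $1/(4N^2)$. A truncated distance function is therefore a 1-Lipschitz $\varphi$ with a gap of at least $1/(8N^2)$. In this dimension, an exponentially small bound is impossible even for quadratics.

## 7. Conclusion and Future Work

For a learner with $N^{1-\varepsilon}$ bits of memory, $O(1/\varepsilon)$ scans are as good as a full shuffle, and in the worst case over tall caches no fewer suffice. The result is asymptotic. Its constants are large, and we make no claim of practical speed.

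Three questions remain. First, for a fixed block size $B=N^{o(1)}$, can a constant number of scans handle memory close to the limit $(N/B)\log N$ suggested by Theorem 5.1? Second, is there an efficient deterministic construction of a good wiring? Third, do a constant number of rounds of the simpler IO SHUFFLE already give indistinguishability, with polynomially small error?

## A. Omitted proofs from Section 3

*Proof of Lemma 3.1.* Put $\beta=1/(4b^2)$ and $\lambda=\beta/2$. We show that each of the following properties fails with probability at most $1/b^2$, and that together they imply goodness.

(a) For every nonempty set $U$ of at most $\beta\Delta$ rows, some group of some $\mathcal P_i$ contains exactly one row of $U$.

(b) For every $t\in\mathbb Z_n\setminus\{0\}$, we have $|\sum_u\omega^{tz_u}|\le\lambda\Delta$, where $\omega$ is a primitive $n$-th root of unity.

Property (a) is trivial for singletons. Fix $U$ with $2\le j=|U|\le\beta\Delta$. Generate a partition by putting the rows one at a time into random free slots, starting with $U$. Given the past, the $t$-th row of $U$ joins a group containing an earlier row with probability at most
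$$\frac{(t-1)(b-1)}{\Delta-t+1}\le\frac{jb}\Delta.$$
If no row of $U$ ends up as the only row of $U$ in its group, this happens at least $j/2$ times. That has probability at most $2^j(jb/\Delta)^{j/2}=(4jb/\Delta)^{j/2}$. The eight partitions are independent and $4jb/\Delta\le1/b$. Hence (a) fails with probability at most
$$\sum_{2\le j\le\beta\Delta}\Big(\frac{e\Delta}j\Big)^j\Big(\frac{4jb}\Delta\Big)^{4j}\le\sum_{j\ge2}\Big(\frac{4e}{b^2}\Big)^j\le\frac1{b^2}.$$

For (b), apply Hoeffding's inequality to the real and imaginary parts. The failure probability is at most $4ne^{-\lambda^2\Delta/4}=4ne^{-b^2/256}$. This is at most $1/b^2$ for large $N$, because $b>\frac12\log N$.

Assume (a) and (b). Form a bipartite multigraph on $\{0,1\}\times\mathbb Z_n$ in which cell $(u,v)$ is an edge from $(0,v)$ to $(1,v-z_u)$. The edges at vertex $(\theta,v)$ are the cells $(u,v+\theta z_u)$, one from each row. The biadjacency matrix is circulant. By (b), its norm on vectors orthogonal to the constants is at most $\lambda\Delta$. The number of edges between sets $V_0$ and $V_1$ on the two sides is therefore at most
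$$\Delta\big(|V_0||V_1|/n+\lambda\sqrt{|V_0||V_1|}\big).$$

Let $X$ be a nonempty set of cells. Let $V_0,V_1$ be the sets of vertices it touches, and put $m=\max(|V_0|,|V_1|)$. Suppose that every touched vertex has more than $\beta\Delta$ edges in $X$. Then
$$\beta\Delta m<|X|\le\Delta(m^2/n+\lambda m).$$
This gives $m>\lambda n$, and so $|X|>\beta\lambda\Delta n=N'/(32b^5)$.

If $|X|<N'/(32b^5)$, some vertex $(\theta,v)$ must thus have between $1$ and $\beta\Delta$ edges in $X$. Apply (a) to the rows of these edges. The resulting group, together with $(\theta,v)$, defines a gate that contains exactly one cell of $X$. $\square$

*Remark.* With $g\ge8$ partitions, the same calculation gives failure probability at most $b^{6-g}+N^{-\Omega(\log N)}$, while the cost of RIFFLE grows by a factor $O(g)$. For fixed $\varepsilon$ and $c$, a random wiring can thus be made good with probability $1-N^{-c}$ at a constant factor in cost.

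*Proof of Lemma 3.3.* The implementation uses $O(N)$ words. If $B>\sqrt N$, they all fit in the cache. We may therefore assume $B\le\sqrt N$, so that additive terms $O(\Delta)$ and $O(b)$ are $O(N/B)$. The case distinctions below occur only in the analysis. Line 1 is a scan.

*Line 2.* Consider a layer $(i,\theta)$ and a group $\Gamma\in\mathcal P_i$. Copy the $b$ rows of $\Gamma$ into a $b\times nb$ matrix of elements, rotating row $u$ to the left by $\theta z_u$ cells. Transpose this matrix. Each gate is now a contiguous $b\times b$ tile, whose $j$-th row consists of the $j$-th elements of the gate's cells.

Process the tiles in storage order, applying Fisher–Yates to the rows of each. If $b>B$, a row swap costs $O(b/B)$, so a tile costs $O(b^2/B)$. If $b\le B$, each tile fits in the cache and the cost is that of a scan. Finally, undo the transposition and the rotations. Over all groups, a layer costs $O(\Delta+N'/B)$.

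*Line 3.* Generate the multiplicities of the digits in increasing order of digit. If $m$ places of the cell remain, the multiplicity of digit $t$ is binomial with parameters $m$ and $1/(b-t)$. This takes $O(1)$ words and one scan.

*Line 4.* Let *piece* $(x,t)$ consist of the elements of cell $x$ with digit $t$. Pieces are contiguous. First sort each piece by tag with mergesort, in storage order. Pieces of at most $B$ elements fit in the cache and are paid for by a scan. A piece of $m>B$ elements costs $O(m^2/B)$. There are $N'$ pieces, and the size of each is binomial with parameters $b$ and $1/b$, so $\mathbb Em^2\le2$. The expected total is $O(N'/B)$.

Tags increase from one cell to the next. It remains to concatenate the pieces in the order of $(t,x)$, with cells in storage order. We use a recursive bucket transposition, as in Frigo et al. (2012) and Blelloch et al. (2010).

Count the elements with each digit in an array of $b$ counters. Each cell accesses the counters in increasing order. This costs $O(b/B)$ per cell if $b>B$, and otherwise the counters stay in the cache. Prefix sums then give a write pointer for each digit.

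Now process the cells in batches of $b$ consecutive cells, with a read pointer for each cell of the batch. Traverse the $b\times b$ square of pairs $(x,t)$ recursively, visiting the four quadrants in lexicographic order. At $(x,t)$, copy the piece from read pointer $x$ to write pointer $t$, advancing both. For fixed $x$ the traversal is increasing in $t$, and for fixed $t$ it is increasing in $x$. The result is therefore correct.

If $b\le B$, the cache holds a batch, all pointers, and the current output block of every digit. These output blocks stay in the cache between batches, so the total cost is $O(b+N'/B)$.

If $b>B$, let $q$ be the power of two in $(B/2,B]$. A $q\times q$ subsquare uses $2q$ sequential streams and two contiguous arrays of $q$ pointers. The cache holds these pointers and $O(1)$ blocks per stream. A subsquare that moves $m$ elements thus costs $O(q+m/B)$. A batch has $(b/q)^2$ subsquares and $b^2$ elements, so it costs $O(b^2/B)$. The total is again $O(N'/B)$.

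*Line 5.* In one scan, move the elements that receive a fresh digit into a separate array. Sort that array with mergesort, and merge it with the remaining elements, which are still sorted. Its expected length is $N'/b$. Since $b>\frac12\log N$, the expected cost is $O\big(\mathrm{scan}(N)+\frac{N'}{bB}\log N\big)=O(\mathrm{scan}(N))$. $\square$

## B. Omitted proofs from Section 5

*Proof of Theorem 5.1.* We apply the counting idea of Aggarwal and Vitter (1988) to a set of elements small enough for an observer to track. Let $c=1/200$ and $k=\lfloor S/(2\log N)\rfloor\le N/2$. Let $Q$ be the expected number of I/Os. By assumption, $Q\le3ck$ and $BQ/N\le c\log_MN$.

In any execution, trace each output element back through its copies to the input. This defines one trajectory per element. At every time, the trajectory is either in fast memory or at a particular place on disk. Let $t(a)$ be the number of I/Os that move the trajectory of $a$. An I/O moves at most $B$ trajectories, so $\sum_a\mathbb Et(a)\le BQ$. Hence there is a fixed set $X$ of $k$ elements for which $t_X=\sum_{a\in X}t(a)$ satisfies $\mathbb Et_X\le ck\log_MN$.

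Let $q$ be the actual number of I/Os. By Markov's inequality, with probability at least $3/4$ we have both
$$q\le24ck\qquad\text{and}\qquad t_X\le8ck\log_MN.$$

We encode the final positions of $X$ in such an execution. Number the input and output blocks first, and then the other blocks in order of first use. At most $3N$ addresses occur. For each I/O, write down:

- its type and address;
- in unary, the number of trajectories of $X$ that it moves;
- for each of these, its offset in the block and, for a write, its rank among the at most $M$ trajectories of $X$ then in fast memory.

Starting from the input positions, a decoder can follow all trajectories of $X$ and recover their final positions. The encoding has at most
$$2q\log N+5t_X\log M\le88ck\log N\le\tfrac k2\log N$$
bits. With probability at least $3/4$, the tuple of positions of $X$ therefore lies in a fixed set of at most $2N^{k/2}$ tuples.

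Under a uniform order, each tuple has probability at most $(2/N)^k$. The fixed set then has probability at most $2(2/\sqrt N)^k\le1/4$. The observer of Corollary 4.1 records the tuple with $S$ bits, and so it has advantage at least $1/2$. $\square$

## C. Omitted proofs from Section 6

*Proof of Theorem 6.2.* Put $h=3D\,2^{-S/(4d)}$. If $h>D$, the claim is trivial, because $\varphi$ varies by at most $D$ on $\mathcal W$. Otherwise, take a maximal $h$-separated subset of $\mathcal W$ containing $x_0$. Every point of $\mathcal W$ is within distance $h$ of this net. By comparing volumes, the net has at most $(1+2D/h)^d\le(3D/h)^d=2^{S/4}$ points.

A fixed convex combination can be computed as $\bar x=y_T$, where $y_0=x_0$ and
$$y_t=(1-\alpha_t)y_{t-1}+\alpha_tx_t$$
for fixed $\alpha_t\in[0,1]$. The map $(x_{t-1},y_{t-1})\mapsto(x_t,y_t)$ is $e^{\lambda_t}$-Lipschitz in the norm $\max(\|x\|,\|y\|)$.

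Define a rounded process that applies this map and then replaces both components by nearest net points. For every sequence of indices, its distance $\delta_t$ from the exact process satisfies $\delta_0=0$ and $\delta_t\le e^{\lambda_t}\delta_{t-1}+h$. Hence $\delta_T\le The^\Lambda$.

The rounded process stores two net points and a position within the epoch. It has at most $2^{S/2}(N+1)\le2^S$ states, so it is a learner with $S$ bits. By Theorem 6.1, the expectations of $\varphi$ at its output under the two kinds of shuffle differ by at most $D\ell\,2^{-S}$. Adding the rounding error on both sides gives
$$|\mathbb E\varphi(\bar x)-\mathbb E\varphi(\bar x^{\rm RS})|\le2The^\Lambda+D\ell\,2^{-S}\le7DTe^\Lambda\,2^{-S/(4d)}.\qquad\square$$
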